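# Identifying Vision and Language Concepts from Few Ambiguous Captions

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025) showed that discrete textual concepts, continuous visual concepts and the graph between them can be identified from captioned images. Their theorem needs a separate, unambiguous caption for every combination of textual concepts, and they name poor captions as its limitation. We prove identifiability when captions come from an unknown random process that may omit concepts, misreport them, and give the same caption to exponentially many combinations. Let $D$ be the number of interaction parameters of the concept graph, which is linear in the size of the graph when in-degrees and concept ranges are bounded. Under a faithfulness condition, $D+1$ distinct captions generically identify the textual concepts, their maximal parent sets, the captioning process, and the image distribution of every combination. The visual concepts may depend on one another given the text. In this model class the count $D+1$ is optimal, and our condition on the graph is necessary and sufficient. Under the usual independence and variability assumptions, the visual concepts and the full graph are identified as well. The proof recovers a toric variety from an unknown linear projection of it.

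## 1 Introduction

A controllable text-to-image model should know which atomic concepts describe a scene and which parts of the image each one affects. Xie et al. (2025) cast this as an identification problem. Discrete textual concepts generate continuous visual concepts through a sparse bipartite graph, and text and image are invertible functions of their respective concepts. Their proof treats each caption as an environment for nonlinear independent component analysis (ICA), and then recovers the textual concepts from the visual ones.

This asks a great deal of the text. With 100 ternary concepts it takes $3^{100}$ captions, each describing a scene completely and correctly. Real captions mention a few things and get some of them wrong. Once a caption is ambiguous, its images form a mixture over the combinations it could describe. The visual concepts are then generally dependent given the caption, so the first step of the argument is unavailable. Existing demixing theorems do not repair this, because they need at least as many observed mixtures as hidden components. We therefore ask:

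*Can a few ambiguous captions, produced by an unknown process, determine all the concepts behind the images?*

We show that they can, and we determine for which graphs and with how many captions. In the example of 100 ternary concepts, with one visual concept for each adjacent pair on a cycle, 602 generic captions identify all $3^{100}$ conditional image distributions. They also identify the probability with which each combination receives each caption.

The reason is that sparsity constrains the *posterior* of the textual concepts given an image. If no visual concept depends on both "species" and "weather", no image can change their conditional odds ratios. The posteriors therefore lie on a toric variety of dimension $D$, and the caption probabilities lie on a linear projection of that variety. We show that the projection can be undone, that the symmetries of the variety single out the hidden combinations, and that the combinations split into concepts in only one way.

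## 2 Related Work

**Concept identification.** Xie et al. (2025) combine nonlinear ICA (Hyvärinen et al., 2019; Kong et al., 2022) with the subset condition of Kivva et al. (2021). Later work treats class-dependent concepts (Zheng et al., 2025), concept hierarchies (Kong et al., 2025) and causally related latent variables (Ng et al., 2026). In each case the discrete variable that selects the mechanisms is observed. Without such a variable, Kivva et al. (2022) identify discrete concepts under a Gaussian mixture prior and a piecewise affine decoder. Zhang et al. (2026) do so from directly observed, conditionally independent measurements.

**Demixing.** Katz-Samuels et al. (2019) recover mixture components under joint irreducibility, and Kanamori et al. (2026) recover them from independence of observed coordinates. Both need a mixing matrix of full column rank. The tensor methods of Allman et al. (2009) need three conditionally independent views. We have two views, and one of them takes exponentially fewer values than the latent variable.

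**Geometry of log-linear models.** Generic projection and normalization are classical (Harris, 1992; Cox et al., 2011). Our use of a generic prior follows the idea of generic translates (Kleiman, 1974; see also Améndola et al., 2017). Automorphisms of toric varieties were described by Demazure (1970) and Bruns & Gubeladze (1999), and Lemma A.3 is a direct computation of that kind. Maraj & Pal (2023) use symmetry Lie algebras to test for hidden toric structure. Sei et al. (2009) determine the cell permutations that preserve a hierarchical model when its maximal marginal tables have distinct sizes and at most one factor is binary. Lemma A.4 needs neither restriction. Like Zhang et al. (2026), it recovers coordinates by finding the pairs of states that differ in one concept, though it detects those pairs differently.

Table 1: **Identification of discrete latent structure.**

| Work | Unknown captioner | Fewer captions than states | Nonparametric image map | Individual concepts |
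|---|---|---|---|---|
| Katz-Samuels et al. (2019) | ✓ | × | ✓ | × |
| Kivva et al. (2022) | no text | no text | × | ✓ |
| Xie et al. (2025) | × | × | ✓ | ✓ |
| Kanamori et al. (2026) | ✓ | × | × | × |
| Zhang et al. (2026) | no text | no text | × | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 3 Problem Formulation

**Notations.** The textual concepts are $c=(c_1,\dots,c_m)\in\Omega=\prod_i\Omega_i$, where $q_i=|\Omega_i|\ge2$ is finite. We call $c$ a *state* and put $K=|\Omega|$. For $U\subseteq[m]$, let $V_U\subseteq\mathbb R^\Omega$ be the functions that depend only on $c_U$. Products, quotients and exponentials of vectors are taken entrywise.

**Data-generating processes.** We observe a caption $t\in[N]$ and an image $x$ in a measurable space. Captions are opaque labels, so the learner does not see their words. A *model* $\theta$ is a joint density, with respect to some measure on images, of the form

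$$p(t,c,x)=B(t\mid c)\,\pi(c)\prod_{n=1}^d f_n(x,c_{P_n}). \tag{1}$$

Here $\pi$ and the $f_n$ are positive, and the *parent sets* $P_n$ cover $[m]$. The *captioner* $B$ is an $N\times K$ column-stochastic matrix. All of these objects are unknown, as are $m$, $d$ and the $q_i$.

The main example has prior $\pi$, visual concepts $z\in\mathbb R^d$, and an invertible generator $g$:

$$c\sim\pi,\qquad z_n\sim p(z_n\mid z_{<n},c_{P_n}),\qquad x=g(z),\qquad t\sim B(\cdot\mid c). \tag{2}$$

Xie et al. (2025) study the case in which $B$ is a permutation matrix and $z_n$ does not depend on $z_{<n}$.

**Interactions and their dimension.** Let $\mathcal F$ be the inclusion-maximal parent sets, and let $\Delta$ consist of all their subsets. Define

$$V=\sum_{F\in\mathcal F}V_F,\qquad D=\dim V=\sum_{U\in\Delta}\prod_{i\in U}(q_i-1).$$

If $|P_n|\le k$ and $q_i\le q$, then $D\le1+d(q^k-1)$.

Put $y_c(x)=\prod_nf_n(x,c_{P_n})/p(x)$ and $A=B\operatorname{diag}(\pi)$. Bayes' rule gives

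$$y(x)\in\exp V,\qquad p(c\mid x)=\pi(c)y_c(x),\qquad \big(p(t\mid x)\big)_t=Ay(x). \tag{3}$$

Conversely, any image distribution and any measurable $y(x)\in\exp V$ with $\sum_c\pi(c)y_c(x)=1$ define a model.

**Estimation.** A *fit* is any model of the form (1) that has the true law of $(t,x)$. Its ingredients carry hats. A *sparsest fit* minimizes $\hat D$ and breaks ties by minimizing $\hat K$. Two concepts are *twins* if they lie in exactly the same maximal parent sets. Merging twins into one concept changes neither $\hat D$ nor $\hat K$.

## 4 Identification Theory

The state is no longer a function of the data, so we identify it through its joint law with the data.

**Definition 4.1 (Component-wise Equivalence).** Models $\theta$ and $\hat\theta$ are *equivalent* if there is a bijection $h:\Omega\to\hat\Omega$ with the following properties. It only permutes the concepts and relabels the values of each. It carries $\mathcal F$ to $\hat{\mathcal F}$. The law of $(t,h(c),x)$ under $\theta$ equals the law of $(t,\hat c,x)$ under $\hat\theta$.

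Equivalent models have the same captioner, the same law of $c$, and the same $p(x\mid c)$ and $p(c\mid x)$, up to this relabeling.

For $S\subseteq\Omega$, let $B_S$ be the submatrix of $B$ with columns in $S$, and let $r(S)$ be the dimension of the restriction of $V$ to $S$.

**Condition 4.2 (Informative Images and Captions).**

- i [Faithfulness]: Every homogeneous polynomial that vanishes at $y(x)$ with positive probability vanishes on all of $\exp V$.
- ii [Caption Rank]: $\operatorname{rank}B>D$, and $\operatorname{rank}B_S\ge r(S)$ for every $S\subseteq\Omega$.

**Interpretation & discussion.** Faithfulness says that the likelihoods obey no polynomial identities beyond those the graph imposes. It involves neither $\pi$ nor $B$, and it can be checked one visual concept at a time (Lemma B.1). For example, it holds in (2) if each conditional is Gaussian and, for each $n$ and almost every $z_{<n}$, the mean-to-variance ratios of the different parent configurations are linearly independent over $\mathbb Q$.

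Condition 4.2-ii covers the following captioners, provided $D<K$.

1. *Few captions.* For almost every $B$ with $N\ge D+1$, we have $\operatorname{rank}B_S=\min(|S|,N)$ for all $S$.
2. *Short, noisy captions.* It suffices that the row space of $B$ strictly contain $V$. This holds if $|P_n|\le k<m$ and each caption reports $k+1$ uniformly chosen concepts, with each value corrupted independently by an invertible noise matrix.
3. *Any captioner of rank $K$.* This includes a suitable quantization of any second modality whose laws given $c$ are linearly independent.

For a concept $i$, put $\Delta_i=\{U\in\Delta:U\cup\{i\}\notin\Delta\}$.

**Condition 4.3 (Concept Graph).**

- i [No Isolated Concepts]: Every $F\in\mathcal F$ has at least two elements.
- ii [Non-Subset]: For $i\ne j$, some $F\in\mathcal F$ contains $j$ but not $i$.
- iii [Parity]: For every $i$ and every nonempty set $J\not\ni i$ of binary concepts, some $U\in\Delta_i$ has $|U\cap J|$ odd.

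**Interpretation & discussion.** Part ii is the subset condition of Kivva et al. (2021), imposed on maximal parent sets. Parts i and ii imply that every concept lies in at least two members of $\mathcal F$, and that no concept lies in all of them.

Part iii follows from ii whenever no parent set contains two binary concepts. It excludes a further ambiguity: three binary concepts that interact in pairs still interact only in pairs after being recoded as $(c_1,\ c_1\oplus c_2,\ c_1\oplus c_3)$.

**Theorem 4.4 (Concept Identification under an Unknown Captioner).** *Fix a graph and a captioner satisfying Conditions 4.2-ii and 4.3. There is a scale-invariant Lebesgue-null set $\mathcal E\subset(0,\infty)^\Omega$, empty if $\operatorname{rank}B=K$, such that the following holds for every faithful model $\theta$ with this graph and captioner and with $\pi\notin\mathcal E$.*

1. *Every fit has $\hat D\ge D$. If $\hat D=D$, then $\hat K\ge K$.*
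2. *Every sparsest fit without twins is equivalent to $\theta$.*

The fit is not assumed to satisfy Condition 4.2 or 4.3, or to be generic. If two models both satisfy the hypotheses and have the same law of $(t,x)$, then part 1 makes each a sparsest fit, so they are equivalent.

**Proof sketch.** Let $Y$ be the complex Zariski closure of $\exp V$. By faithfulness, the data determine the closure of $AY$. For generic $\pi$, the projection by $A$ is finite and birational onto its image. The functions $y_c(x)$ then span the degree-one part of the integral closure of the algebra generated by the caption probabilities. This recovers a $K$-dimensional space from $N$ observed functions. When every concept lies in two maximal parent sets, all continuous linear symmetries of $Y$ are diagonal, which fixes the basis of that space. Finally, the orthogonal projector onto $V$ reveals which states differ in one concept. Appendix A gives the proof.

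Once the states are identified, they can serve as environments for nonlinear ICA.

**Corollary 4.5 (Visual Concepts and the Full Graph).** *In Theorem 4.4(2), suppose both models have the form (2) with $d$ conditionally independent visual concepts and smooth positive densities. Suppose $g$ and $\hat g$ are smooth embeddings of $\mathbb R^d$ with the same image. Assume that at every $z$, the constant function and the $2d$ functions*

$$c\mapsto\partial_{z_n}\log p(z_n\mid c),\qquad c\mapsto\partial_{z_n}^2\log p(z_n\mid c)$$

*are linearly independent. Then the visual concepts agree up to a permutation and component-wise diffeomorphisms, and the bipartite graphs agree.*

Here the graph has an edge $i\to n$ when the law of $z_n$ given $c$ depends on $c_i$. The last assumption is the usual sufficient variability, now required of the hidden states rather than the captions.

**Theoretical contribution.** Theorem 4.4 drops the invertibility of the text map and lowers the number of captions from $K$ to $D+1$. For the textual concepts it needs no smoothness and no conditional independence of the visual concepts.

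For example, take $m\ge3$ ternary concepts and one Gaussian visual concept for each edge of an $m$-cycle. Then $K=3^m$ and $D=6m+1$. Generic means and variances are faithful. They also give sufficient variability, because each edge has its own four-dimensional space of pure interactions. Thus $6m+2$ generic captions identify the textual concepts, the visual concepts, the graph and the captioner.

**Practical implications.** At the population level, a sparse concept layer trained on ambiguous captions can generate from any requested state $c$, even if no caption singles that state out. Its posterior $p(c\mid x)$ supplies the complete descriptions that the training data lacked.

## 5 Sharpness of the Conditions

Within the class (1), neither the graph condition nor the caption count can be improved, even for a learner who is told the graph.

**Theorem 5.1 (Necessity).**

1. *Let $\theta$ be faithful, with all entries of $B$ positive. If any part of Condition 4.3 fails, then some fit with the same $\Omega$ and $\mathcal F$ is not equivalent to $\theta$.*
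2. *Fix any graph and $2\le N\le D$. For almost every captioner and prior, there is a faithful model that has a continuum of pairwise inequivalent fits with the same $\Omega$ and $\mathcal F$.*

When Condition 4.3 fails, a block of concepts can still be recovered. Let $I$ be the set of concepts that lie in at least two members of $\mathcal F$.

**Proposition 5.2 (Partial Identification).** *In Theorem 4.4, replace Condition 4.3 by the assumption that no concept lies in every member of $\mathcal F$. Then part 1 still holds. For every sparsest fit there is a map $\phi$ such that $(t,\phi(\hat c),x)$ has the law of $(t,c_I,x)$.*

## 6 Conclusion

A sparse graph between textual and visual concepts can be learned together with the process that writes the captions. We have given the exact condition on the graph and the exact number of captions needed for generic identification in the class (1).

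**Limitations:** These are population results, with no sample bound or efficient algorithm. Every state must have positive probability, and the prior must be generic when $\operatorname{rank}B<K$. Our non-subset condition is stronger than that of Xie et al. (2025), and they do not assume faithfulness, so their theorem is not a special case of ours. Theorem 5.1 concerns the class (1). Weaker conditions may suffice in the subclass with conditionally independent visual concepts.

## A Proof for Theorem 4.4

The proof has four steps. **Step 1** shows that the projection by $A$ is finite and birational. **Step 2** recovers the span of the posteriors. **Step 3** recovers the states, and **Step 4** splits them into concepts.

**Preliminaries.** Let $E_U\subseteq V_U$ be the functions that sum to zero over each coordinate in $U$. The analysis-of-variance decomposition is the orthogonal sum $\mathbb R^\Omega=\bigoplus_UE_U$, and $V=\bigoplus_{U\in\Delta}E_U$. The $E_U$ are pairwise non-isomorphic irreducible representations of $\prod_i\operatorname{Sym}(\Omega_i)$.

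Let $V_{\mathbb C}$ be the complexification of $V$, and put $T=\exp V_{\mathbb C}$. This is the image of the monomial map

$$y_c=\prod_{F\in\mathcal F}\eta_{F,c_F},\qquad \eta_{F,a}\in\mathbb C^*. \tag{4}$$

Hence $T$ is a closed subtorus of $(\mathbb C^*)^\Omega$ of dimension $D$. Likewise, its restriction $T|_S$ is a closed subtorus of $(\mathbb C^*)^S$ of dimension $r(S)$.

Let $Y\subseteq\mathbb C^\Omega$ be the Zariski closure of $T$. It is an irreducible cone in which $T$ is open and $\exp V$ is Zariski dense. Its coordinate ring $R$ is generated by the monomials (4). These monomials are distinct, hence linearly independent.

We use three standard facts.

- **(F1)** A dominant morphism of irreducible complex varieties that is injective on a dense open set is birational (Harris, 1992, Proposition 7.16).
- **(F2)** If $Y\cap\ker A=\{0\}$, then $R$ is integral over the subalgebra generated by the entries of $Ay$. This follows from the Nullstellensatz and the graded Nakayama lemma.
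- **(F3)** For a finite set $\mathcal A\subset\mathbb Z^s$, the integral closure of $\mathbb C[\eta^a:a\in\mathcal A]$ in its fraction field is spanned by the monomials $\eta^b$ with $b\in\mathbb Z\mathcal A\cap\mathbb R_{\ge0}\mathcal A$ (Cox et al., 2011, Proposition 1.3.8).

**Step 1.** Let $Z$ be the Zariski closure of $AY$. Call $A$ *regular* if $Y\cap\ker A=\{0\}$ and $A:Y\to Z$ is birational. Define $\mathcal E$ as the set of positive $\pi$ for which $B\operatorname{diag}(\pi)$ is not regular. This set is scale invariant, and it is empty when $\operatorname{rank}B=K$.

**Lemma A.1.** *Assume Condition 4.2-ii, and that no concept lies in every member of $\mathcal F$. Then $\mathcal E$ is contained in a proper algebraic subset of $\mathbb C^\Omega$. In particular, it is Lebesgue null.*

*Proof.* We first show that

$$r(S)+r(S^c)>D\qquad\text{whenever }\emptyset\ne S\ne\Omega. \tag{5}$$

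The space $V$ embeds in $V|_S\oplus V|_{S^c}$, so failure of (5) would give $1_SV\subseteq V$. The space $\{f:fV\subseteq V\}$ is invariant under $\prod_i\operatorname{Sym}(\Omega_i)$. As it contains the nonconstant function $1_S$, it contains some $E_U$ with $U\ne\emptyset$.

Choose $i\in U$ and $F\in\mathcal F$ with $i\notin F$. The product of nonzero elements of $E_U$ and $E_{F\setminus U}$ is then a nonzero element of $E_{U\cup F}\cap V$. This contradicts $U\cup F\notin\Delta$ and proves (5).

*The kernel.* Suppose $Ay=0$ for some $y\in Y$ with nonempty support $S$. Since $T|_S$ is closed in $(\mathbb C^*)^S$, we have $y|_S\in T|_S$. Thus $\pi|_S$ lies in the image of

$$\ker B_S\times T|_S\to\mathbb C^S,\qquad(w,\tau)\mapsto w/\tau.$$

This map is invariant under scaling $w$ and $\tau$ together. Its image therefore has dimension at most

$$|S|-\operatorname{rank}B_S+r(S)-1<|S|.$$

Taking the union over $S$, we get $Y\cap\ker A=\{0\}$ for all $\pi$ outside a proper algebraic set.

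*Birationality.* Let

$$W=\{w\in\mathbb C^\Omega:\ B((1-\tau)w)=0\text{ for some }\tau\in T\setminus\{1\}\}.$$

Group the elements $\tau$ according to the support $S$ of $1-\tau$. Those with a given $S$ lie in the kernel of $T\to T|_{S^c}$, which has dimension $D-r(S^c)$. For each of them, the equation on $w$ has rank $\operatorname{rank}B_S$. The corresponding part of $W$ thus has dimension at most

$$K-\operatorname{rank}B_S+D-r(S^c).$$

For $S\ne\Omega$, this is less than $K$ by (5) and $\operatorname{rank}B_S\ge r(S)$. For $S=\Omega$, it is less than $K$ because $\operatorname{rank}B>D$. So the closure $\overline W$ is a proper algebraic set.

If $\pi\notin\overline W$, the set $\{y\in T:\pi y\notin\overline W\}$ is open and contains $1$. The map $A$ is injective on it: if $Ay=Ay'$ with $y'\ne y$, then $\tau=y'/y$ shows that $\pi y\in W$. Now apply (F1). □

**Step 2.** From here on, $\theta$ is faithful, $A$ is regular, and $\hat\theta$ is an arbitrary fit. By (3),

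$$Ay(x)=\hat A\hat y(x)\quad\text{almost surely}. \tag{6}$$

**Lemma A.2.** *We have $\hat D\ge D$. If $\hat D=D$, there is a complex $K\times\hat K$ matrix $M$ of rank $K$ such that*

$$AM=\hat A,\qquad M\hat Y\subseteq Y,\qquad y(x)=M\hat y(x)\quad\text{almost surely}. \tag{7}$$

*Proof.* The closure $\hat Z$ of $\hat A\hat Y$ is a cone, so it is cut out by homogeneous polynomials. If $Q$ is one of them, then $Q(Ay(x))=0$ almost surely by (6). Faithfulness gives $Q\circ A=0$ on $Y$. Hence $Z\subseteq\hat Z$, and

$$D=\dim Z\le\dim\hat Z\le\hat D.$$

Suppose $\hat D=D$. Irreducibility gives $Z=\hat Z$, so $\mathbb C[Z]$ embeds in both $R$ and $\hat R$. By regularity and (F2), $R$ is integral over $\mathbb C[Z]$ and has the same fraction field. The embedding into $\hat R$ therefore extends to a field embedding

$$\iota:\operatorname{Frac}R\to\operatorname{Frac}\hat R,\qquad\iota(Ay)=\hat A\hat y,$$

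and every $\iota(y_c)$ is integral over $\hat R$.

By birationality, there are polynomials $G_c,H_c$, with $H_c\not\equiv0$ on $Z$, such that

$$H_c(Ay)\,y_c=G_c(Ay)\quad\text{on }Y. \tag{8}$$

Passing to homogeneous components, we may take them homogeneous with $\deg G_c=\deg H_c+1$. Thus $\iota(y_c)=G_c(\hat A\hat y)/H_c(\hat A\hat y)$ is homogeneous of degree one in $\hat y$.

By (F3), $\iota(y_c)$ is a linear combination of degree-one monomials. Their exponents are integer points in the convex hull of the exponents of the $\hat y_{\hat c}$. By (4), the latter are $0/1$ vectors. An integer point in their convex hull is a vertex of the unit cube, so it is one of them. Therefore $\iota(y)=M\hat y$ for some matrix $M$.

The $y_c$ are linearly independent and $\iota$ is injective, so $M$ has rank $K$. The identity $\iota(Ay)=\hat A\hat y$ gives $AM=\hat A$. Since $\iota$ preserves polynomial relations, $M\hat Y\subseteq Y$.

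Finally, $y(x)$ and $M\hat y(x)$ both lie in $Y$ and almost surely have the same image under $A$. Faithfulness gives $H_c(Ay(x))\ne0$ almost surely. By (8), they are equal. □

This proves part 1 of the theorem. For a sparsest fit, $\hat D=D$ and $\hat K=K$. Then $M$ is invertible, and $M\hat Y=Y$ by dimension.

**Step 3.** Recall that $I$ is the set of concepts lying in at least two members of $\mathcal F$.

**Lemma A.3.** *Suppose a matrix $L$ satisfies $e^{sL}Y\subseteq Y$ for all $s\in\mathbb C$. Then its diagonal belongs to $V_{\mathbb C}$, and $L_{ab}=0$ whenever $a_I\ne b_I$.*

*Proof.* The tangent space of $Y$ at $y\in T$ is $yV_{\mathbb C}$, so $(Ly)/y\in V_{\mathbb C}$. Collect the terms of this vector by Laurent monomials $\chi$ in the variables $\eta$:

$$(Ly)/y=\sum_\chi\chi\,v^\chi,\qquad v^\chi(c)=\sum_{c':\ y_{c'}/y_c=\chi}L_{cc'}.$$

Distinct Laurent monomials are linearly independent, so every $v^\chi$ lies in $V_{\mathbb C}$. The case $\chi=1$ is the claim about the diagonal.

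Suppose $a_i\ne b_i$, where $i$ belongs to distinct sets $F,F'\in\mathcal F$. Put $\chi=y_b/y_a$, so that $v^\chi(a)=L_{ab}$. If $y_{c'}/y_c=\chi$, then

$$\eta_{F,c'_F}/\eta_{F,c_F}=\eta_{F,b_F}/\eta_{F,a_F}\ne1,$$

which forces $c_F=a_F$. The same holds for $F'$. So $v^\chi$ is supported on the states that agree with $a$ on $F\cup F'$.

For each $j\in F\cup F'$, choose $a'_j\ne a_j$. Let $a^J$ be $a$ with its entries in $J$ replaced by these values. The functional

$$v\mapsto\sum_{J\subseteq F\cup F'}(-1)^{|J|}v(a^J)$$

vanishes on $V_{\mathbb C}$, because no member of $\mathcal F$ contains $F\cup F'$. Its value at $v^\chi$ is $v^\chi(a)$. Hence $L_{ab}=0$. □

For $\hat v\in\hat V$, multiplication by $e^{s\hat v}$ preserves $\hat Y$. Lemma A.3 therefore applies to

$$L=M\operatorname{diag}(\hat v)M^{-1}. \tag{9}$$

Condition 4.3 gives $I=[m]$, so $L=\operatorname{diag}(v)$ for some $v\in V_{\mathbb C}$. It follows that $M_{c\hat c}\ne0$ implies $v(c)=\hat v(\hat c)$.

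The space $\hat V$ contains all additive functions of the concepts, so it contains a vector with distinct entries. Each row $c$ of $M$ thus has exactly one nonzero entry $\lambda_c$, in a column $\sigma(c)$. Since $M$ is invertible, $\sigma$ is a bijection. Moreover $\hat v\circ\sigma\in V$ for every $\hat v\in\hat V$, so $\hat V\circ\sigma=V$ by dimension.

By (7), $\hat A_{t,\sigma(c)}=\lambda_cA_{tc}$ and $y_c(x)=\lambda_c\hat y_{\sigma(c)}(x)$. Summing the first identity over $t$ gives $\hat\pi(\sigma(c))=\lambda_c\pi(c)$. Consequently,

$$\hat B(t\mid\sigma(c))=B(t\mid c),\qquad\hat p(\sigma(c)\mid x)=p(c\mid x). \tag{10}$$

**Step 4.** It remains to show that $\sigma$ respects the individual concepts.

**Lemma A.4.** *Assume Conditions 4.3-ii and iii, and that $\hat\theta$ has no twins. Any bijection $\sigma$ with $\hat V\circ\sigma=V$ only permutes concepts and relabels their values. It carries $\mathcal F$ to $\hat{\mathcal F}$.*

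*Proof.* Identify the two state spaces through $\sigma$. Both models then have the same orthogonal projector $\Pi$ onto $V$. Call distinct states $c,c'$ *tight* if they cannot be joined by a path of distinct states in which every step $(e,e')$ has $\Pi(e,e')>\Pi(c,c')$. This notion depends only on $V$.

Suppose $c$ and $c'$ differ exactly on the set $J\subseteq[m]$. Summing the projectors onto the $E_U$ gives $K\,\Pi(c,c')=\kappa(J)$, where

$$\kappa(J)=\sum_{U\in\Delta}w_J(U),\qquad w_J(U)=(-1)^{|U\cap J|}\prod_{j\in U\setminus J}(q_j-1).$$

For $i\in J$ and $U\not\ni i$, the terms for $U$ and $U\cup\{i\}$ cancel whenever both occur. Hence

$$\kappa(J)=\sum_{U\in\Delta_i}w_J(U)\ \le\ \sum_{U\in\Delta_i}\prod_{j\in U}(q_j-1)=\kappa(\{i\}). \tag{11}$$

This holds for every graph. A path between two states that differ only in concept $i$ has a step that changes concept $i$. So, by (11), *in either model, states that differ in exactly one concept are tight.*

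In the true model, (11) is strict when $|J|\ge2$. There are two cases.

- Some $j\in J\setminus\{i\}$ has $q_j\ge3$. Condition 4.3-ii gives $U\in\mathcal F$ containing $j$ but not $i$. Then $U\in\Delta_i$, and its term is strictly smaller on the left.
- All concepts in $J\setminus\{i\}$ are binary. Condition 4.3-iii gives $U\in\Delta_i$ whose term on the left is negative.

Changing the concepts in $J$ one at a time now shows that such a pair is not tight. We conclude that states differing in one fitted concept differ in exactly one true concept.

Join two states by an edge if they differ in one fitted concept, and color the edge by the true concept that changes. Every triangle has a single color. In a four-cycle each color occurs at least twice, and the pattern $i,i,j,j$ with $i\ne j$ would force two vertices to coincide. So opposite edges of a four-cycle have the same color.

Any two edges that change $\hat c_j$ are linked by a sequence of triangles and opposite sides of four-cycles. They therefore have the same color. Let $J_i$ be the set of fitted concepts with color $i$. These sets partition the fitted concepts, and $c_i$ is a function of $\hat c_{J_i}$. The product of these functions is a bijection, so each of them is a bijection.

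The analysis-of-variance decomposition in the fitted coordinates now shows that the members of $\hat{\mathcal F}$ are the sets $\bigcup_{i\in F}J_i$ for $F\in\mathcal F$. Two elements of one $J_i$ would be twins. Hence every $J_i$ is a singleton. □

Lemma A.4 and (10) prove part 2 of Theorem 4.4. □

## B Remaining Proofs

**Lemma B.1 (A Sufficient Condition for Faithfulness).** *Consider (2). Suppose that, for every $n$ and almost every $z_{<n}$, each nonzero homogeneous polynomial in the densities $\big(p(z_n\mid z_{<n},c_{P_n}=a)\big)_a$ vanishes only on a null set of $z_n$. Then the model is faithful. The hypothesis holds for Gaussians $\mathcal N(\mu_a,s_a^2)$ whose ratios $\mu_a/s_a^2$ are linearly independent over $\mathbb Q$.*

*Proof.* Let $Q$ be homogeneous and not identically zero on $\exp V$. Then $Q\big((\prod_n\eta_{n,c_{P_n}})_c\big)$ is a nonzero polynomial that is homogeneous in each block $\eta_n$. Substitute the densities into the blocks in the order $n=1,\dots,d$. At each stage, apply the hypothesis to one nonzero coefficient of a monomial in the remaining blocks. The polynomial stays nonzero for almost every $z_n$. Fubini's theorem gives $Q(y(x))\ne0$ almost surely.

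For Gaussians, the monomial with exponents $k_a$ is the exponential of a quadratic in $z_n$ with linear coefficient $\sum_ak_a\mu_a/s_a^2$. Distinct monomials have distinct linear coefficients. They therefore have different growth rates as $z_n\to\infty$ and are linearly independent. A nontrivial combination of them is a nonzero analytic function, so its zero set is null. □

**Proof of Corollary 4.5.** Theorem 4.4 identifies every $p(x\mid c)$. The rest is the standard argument of Hyvärinen et al. (2019) and Kong et al. (2022). Put $\psi=g^{-1}\circ\hat g$ and $\ell_n=\log p(z_n\mid c)$. Then

$$\sum_j\log\hat p(\hat z_j\mid c)=\sum_n\ell_n(\psi_n(\hat z),c)+\log|\det\nabla\psi(\hat z)|.$$

Differentiating in $\hat z_a$ and $\hat z_b$, with $a\ne b$, shows that

$$\sum_n\big(\ell_n''\,\partial_a\psi_n\,\partial_b\psi_n+\ell_n'\,\partial_a\partial_b\psi_n\big)$$

is constant in $c$. Linear independence gives $\partial_a\psi_n\,\partial_b\psi_n=0$. The invertible Jacobian therefore has exactly one nonzero entry in each row and column. By connectedness, the positions of these entries are constant. So $\psi$ is component-wise up to a permutation. Such a map does not change whether the conditional law of a component depends on $c_i$. □

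**Proof of Theorem 5.1.** *Part 1.* By faithfulness, the functions $y_c(x)$ are linearly independent.

Suppose Condition 4.3-i fails, so that $\{i\}\in\mathcal F$. Every element of $\exp V$ is then a function of $c_i$ times a function of the other concepts. Let $M$ act on coordinate $i$ by a matrix with positive entries that is close to the identity. Then $\hat y=My$ lies in $\exp V$, and $\hat A=AM^{-1}$ has positive entries.

Let $\hat\pi$ be the column sums of $\hat A$, and put $\hat B=\hat A\operatorname{diag}(\hat\pi)^{-1}$. Since $\hat A\hat y=Ay$, this defines a fit. Each of its posteriors involves at least two of the functions $y_c(x)$ with nonzero coefficients, so it is not equivalent to $\theta$.

In the other two cases we construct a bijection $\sigma$ of $\Omega$ that preserves $V$ and is not component-wise.

- If ii fails, there are $i\ne j$ such that every $F\in\mathcal F$ containing $j$ contains $i$. Fix $a\in\Omega_i$, and let $\sigma$ exchange two values of $c_j$ exactly when $c_i=a$. This known recoding (Sei et al., 2009; Zhang et al., 2026) preserves every $V_F$.
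- If iii fails for $i$ and $J$, fix $a\in\Omega_i$, and let $\sigma$ flip all concepts in $J$ exactly when $c_i=a$. Take $v\in E_U$ with $U\in\Delta$. If $|U\cap J|$ is even, then $v\circ\sigma=v$. If it is odd, then $U\cup\{i\}\in\Delta$, and $v\circ\sigma\in V_{U\cup\{i\}}\subseteq V$.

In both cases, setting $\hat c=\sigma(c)$ gives a fit with the same $\Omega$ and $\mathcal F$. Distinct states have distinct posterior functions, so an equivalence would have to equal $\sigma$. But $\sigma$ is not component-wise.

*Part 2.* For almost every captioner and prior, $A$ has positive entries and is invertible on some $N$-dimensional subspace $V'\subseteq V$. Apply the implicit function theorem to

$$\hat Ae^{v+w}=Ae^v,\qquad v\in V,\quad w\in V',$$

at $(\hat A,v,w)=(A,0,0)$. It gives a smooth solution $w(\hat A,v)$ for all $\hat A$ near $A$ and all $v$ in a neighborhood $O$ of $0$.

Let the image $x$ have a positive density on the hypersurface $\{v\in O:\sum_c\pi(c)e^{v(c)}=1\}$, and put $y(x)=e^x$. If a homogeneous polynomial vanishes at $y(x)$ with positive probability, then by scaling it vanishes at $e^v$ for a set of $v\in V$ of positive measure. By analyticity it vanishes on all of $\exp V$. So the model is faithful.

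For every $\hat A$ near $A$, the choice $\hat y(x)=e^{x+w(\hat A,x)}$ defines a fit. Its captioner is $\hat A$ with normalized columns. These captioners fill a neighborhood of $B$, while each equivalence class contains only finitely many captioners. □

**Proof of Proposition 5.2.** Lemmas A.1 and A.2 apply unchanged and give part 1. For a sparsest fit, choose $\hat v\in\hat V$ with distinct entries. The matrix (9) has simple eigenvalues, and by Lemma A.3 it is block diagonal with blocks indexed by $c_I$. Its eigenvectors are the columns of $M$, so column $\hat c$ is supported on a single block $\phi(\hat c)$. By (7), for every value $a$ of $c_I$,

$$\sum_{c:\ c_I=a}A_{tc}\,y_c(x)=\sum_{\hat c:\ \phi(\hat c)=a}\hat A_{t\hat c}\,\hat y_{\hat c}(x).$$

The left side is $p(t,c_I=a\mid x)$, and the right side is $\hat p(t,\phi(\hat c)=a\mid x)$. □
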